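# Online Resource Allocation with Fairness Across Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** En, Faenza, Lodi and Muñoz (2026) introduced a model of online resource allocation in which similar agents must receive similar expected values if they arrive in the same batch. We extend the requirement to the whole horizon: no agent may be treated worse than a similar agent who arrived earlier. For $n$ agents drawn from an unknown distribution on $K$ types, and constant batch size, we show that the minimax regret against the best fair policy is

$$\tilde\Theta\big(\min\{K\sqrt n,\;K^{1/3}n^{2/3},\;n\}\big).$$

Square-root regret therefore survives fairness across time, under hard capacities and without any nondegeneracy assumption. The algorithm sorts near-optimal policies, online, into an increasing sequence of fair policies. The lower bound hides the identity of the scarce resources in a nonsmooth function of the arrival distribution. We also show that fairness can hold in both directions of time outside the first and last $\alpha$ fraction of the horizon, with optimal regret $\tilde\Theta(\sqrt{n/\alpha})$ for a fixed number of types.

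## 1 Introduction

A resettlement agency or a housing authority assigns scarce places to people who arrive over months or years. It learns about demand as it goes and revises its decisions accordingly. Two people with the same needs may then have very different prospects because one of them arrived a week later.

En et al. (2026) brought the Lipschitz fairness of Dwork et al. (2012) into this setting. They bounded its offline cost and gave an online algorithm with square-root regret. Disparity caused by arrival time is one of their motivating concerns. Their constraint, however, compares only agents in the same batch, and it is empty when agents arrive one at a time. Their algorithm can accept and reject identical agents in alternate batches for almost the entire horizon (Example 2.1).

The obvious repair is to compare all pairs of agents. This makes the first decisions permanent and forces linear regret. Gupta and Kamble (2021) proposed a one-sided alternative, *fairness in hindsight*: each agent must do at least as well as every earlier agent, up to the distance between them. Under capacity constraints this creates a dilemma. A generous decision sets a precedent that consumes resources until the end of the horizon. A cautious decision turns away agents who may have been the best use of those resources. We ask:

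> *Can an algorithm that must learn the demand be fair across the whole horizon and still have square-root regret? If so, what does fairness across time cost?*

We answer the first question positively and determine the cost up to logarithmic factors.

### Main Contributions

In the informal statements, the batch size and the ratio of per-agent consumption to per-agent capacity are constant.

**1. Fairness in Hindsight with Square-Root Regret.**

**Theorem** (Informal version of Theorem 1). *For every metric and every fairness coefficient, a polynomial-time algorithm is fair in hindsight with high probability and has regret $\tilde O(\min\{K\sqrt n,K^{1/3}n^{2/3}\})$.*

The fairness inequalities hold with no additive slack, and capacities are never exceeded.

**2. A Matching Lower Bound.**

**Theorem** (Informal version of Theorem 2 and Corollary 1). *Every algorithm that is fair in hindsight has worst-case regret $\tilde\Omega(\min\{K\sqrt n,K^{1/3}n^{2/3},n\})$, even with one facility and $O(\log K)$ resources.*

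The within-batch bound of En et al. does not depend on $K$. On long horizons, fairness across time thus multiplies the regret by $K$. This is more than the factor $\sqrt K$ that comes from estimating a distribution on $K$ points. The rate changes at $n\approx K^4$, and below this point it is optimal to wait and then commit to one policy. We do not determine the dependence on $K$ when the number of resources is a fixed constant.

**3. Two-Sided Fairness for Almost All Agents.**

**Theorem** (Informal version of Theorem 3). *With regret $\tilde O(K\sqrt{n/\alpha})$, one can also enforce the two-sided Lipschitz condition among all agents outside the first and last $\alpha$ fraction of the horizon. Regret $\Omega(\sqrt{n/\alpha})$ is necessary.*

### Technical Overview

**Sorting policies online.** Take a list of fair policies and, separately for each type, sort its lotteries by value. The resulting policies are fair and increasing, and they have the same total welfare and consumption as the original list. The obstacle is that sorting requires the whole list in advance.

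We maintain shrinking sets of plausibly optimal policies. At each step we add $K$ of them to the list, one minimizing the value of each type. No later entry can fall below these minima, so the next element of the sorted list is already determined. The list is full after $n/K$ observations. Its entries have average error about $\sqrt{K/(n/K)}$, which gives regret $K\sqrt n$. An individual policy that we play can be far from optimal and can exceed the per-period budget. Only the sum is controlled.

**Hiding the bottleneck.** We construct up to $K$ *probe* types, each of probability $\Delta$. All but one should be served, and the exception is the probe that uses exactly the scarce resources. Serving it once commits the algorithm to serving it forever. Detecting a shift of $\Delta$ in the load of a resource would normally take $1/\Delta^2$ observations. Under Lipschitz constraints, however, the optimal load involves a sum of absolute differences of probabilities. This lets us hide the shift for about $K/\Delta^2$ observations.

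### Related Work

Without fairness constraints, Devanur and Hayes (2009) learn prices once from an initial sample, which leads to regret of order $n^{2/3}$. Agrawal et al. (2014) and Balseiro et al. (2020) obtain square-root regret by updating prices. En et al. (2026) add within-batch fairness to the last of these methods. We use their model.

Gupta and Kamble (2021) defined fairness in hindsight. They proved that two-sided fairness forces linear regret when a utility model must be learned, and gave a cautious explore-then-exploit algorithm. Salem et al. (2021) observed that such one-sided constraints amount to per-period fairness together with monotonicity. They obtained square-root regret under bandit feedback for smooth convex objectives satisfying the Polyak–Łojasiewicz inequality, by approaching the optimum without overshooting it. Chen (2021) showed that monotonicity increases regret in continuum-armed bandits. These models have weaker feedback than ours but no capacities shared over time. Our algorithm overshoots deliberately.

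Other temporal notions have been studied with capacities. Chen et al. (2021) bound the cumulative squared deviation from a fair offline solution under a nondegeneracy condition. Jaillet et al. (2024) bound the probability that two customers of one type are treated differently by a quantity that grows with their separation in the arrival order. Sinclair et al. (2022) find the optimal trade-off between envy and waste for a known arrival distribution. None of these enforces exact Lipschitz inequalities against all earlier agents.

Two of our tools are classical. The sorting lemma is an uncrossing argument on a lattice (see Topkis, 1998). Hiding a sum of absolute values with priors that have matching moments is due to Lepski et al. (1999) and Cai and Low (2011). The $K^{1/3}n^{2/3}$ upper bound is the standard explore-then-commit argument. The online sorting scheme and the lower-bound construction are, to our knowledge, new.

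### Organization

Section 2 gives the model and two examples. Section 3 presents the algorithm, and Section 4 bounds its regret. Section 5 proves the lower bound. Section 6 treats two-sided fairness. The lemmas are proved in the appendices.

## 2 Preliminaries

**Input.** There are a finite set $V$ of facilities, $N$ resources, and a known set $U$ of $K$ types with a metric $d$. Type $u$ has weights $w_u\in[0,1]^V$ and a consumption matrix $b_u\in\mathbb N^{V\times N}$. Agents arrive in $T$ batches of size $S$, and $n=ST$. Agent $i\in[n]$ belongs to batch $t(i)=\lceil i/S\rceil$. The types $u_1,\dots,u_n$ are i.i.d. from an unknown distribution $F=(f_u)_{u\in U}$. The capacity vector is $n\rho$, with $\rho>0$. The fairness coefficient is $\gamma>0$.

**Allocations.** After seeing a batch, the algorithm gives each of its agents a lottery $x_i\in\mathbb R_+^V$ with $\|x_i\|_1\le1$. Assignments $\tilde x_i\sim x_i$ are drawn before the next batch arrives. The *value* of agent $i$ is $a_i=w_{u_i}^\top x_i$.

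**Constraints.** The resource constraint is $\sum_i b_{u_i}^\top\tilde x_i\le n\rho$. A run is *fair in hindsight* if

$$\gamma(a_i-a_j)\le d(u_i,u_j)\qquad\text{whenever } t(i)\le t(j).\tag{1}$$

The case $t(i)=t(j)$ is the constraint of En et al. An algorithm is *admissible* if it always satisfies the resource constraint and the within-batch case of (1), and, for every $F$, satisfies all of (1) with probability at least $1-1/n$.

**Benchmark.** A *policy* $X=(X_u)_{u\in U}$ specifies one lottery per type. Let $a_u(X)=w_u^\top X_u$, and write $X\preceq X'$ if $a_u(X)\le a_u(X')$ for all $u$. The *fair* policies form the polytope

$$\mathcal X_\gamma=\{X:\ \gamma(a_u(X)-a_{u'}(X))\le d(u,u')\ \text{ for all }u,u'\in U\},$$

which contains $0$. Define

$$W_F(X)=\sum_u f_u\,a_u(X),\qquad C_F(X)=\sum_u f_u\,b_u^\top X_u,$$

$$OPT(F)=\max\{W_F(X):X\in\mathcal X_\gamma,\ C_F(X)\le\rho\}.$$

**Objective.** We minimize

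$$Regret(A\mid F)=n\,OPT(F)-\mathbb E\sum_{i=1}^n a_i.$$

**Assumptions and Notation.** Let $\overline b$ be the largest entry of any $b_u$, let $\underline\rho$ be the smallest entry of $\rho$, and put

$$\kappa=\max\{1,\overline b/\underline\rho\},\qquad \lambda=\sqrt K+\sqrt{2\ln(2Nn^2)},\qquad \varepsilon_i=\kappa\lambda/\sqrt i .$$

We write $\hat F_i$ for the empirical distribution of $u_1,\dots,u_i$, and set $\operatorname{sgn}0=0$. En et al. assume that weights are positive, that $d(u,u')\ge\|w_u-w_{u'}\|_\infty$, and that types with different consumption are a constant distance apart. Our upper bounds do not need these assumptions, and our lower-bound instances satisfy them.

**Discussion.**

- *Failure probability.* Once a type has received a positive value, a long run of later agents of that type may all win their lotteries and exhaust a resource. This is why (1) is required only with high probability.
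- *The benchmark.* The benchmark of En et al. imposes fairness only within batches, so for $S=1$ it is the unfair optimum. Its analogue here is their offline program with constraints on all pairs of agents. That program has value $n\,OPT(\hat F_n)$ whenever every type appears. Under their assumptions the same holds for every realization if $\gamma\le1$, because an unseen type $u$ can be given the value $\max_i(a_i-d(u,u_i)/\gamma)^+\le\|w_u\|_\infty$. By Lemma 3 below, $n\,OPT(\hat F_n)$ is within $2\kappa\lambda\sqrt n$ of our benchmark with high probability.
- *Integrality.* We allow fractional capacities. Rounding them down does not change which algorithms are admissible, and lowers the benchmark by at most $1/\underline\rho$.

### 2.1 Examples

Both examples have one facility, one resource and unit weights, so a lottery is a number in $[0,1]$.

**Example 2.1 (Within-batch fairness does not control arrival time).** There is one type, with consumption $1$, and $\rho=1/2$. The algorithm of En et al. accepts a whole batch when the price is below $1$ and rejects it when the price is above $1$. With the Euclidean reference function and step size $\eta$, the price moves by $\pm\eta S/2$. For generic $\eta$ it climbs past $1$ and then oscillates around it. Identical agents in successive batches receive values $1,0,1,0,\dots$

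**Example 2.2 (Why overshooting helps).** Types $H_1,L_1,H_2,L_2$ consume $1,3,1,3$ units, and $\rho=3/4$. Let $d(H_j,L_j)=\gamma/2$, and let all other distances be $\gamma$. For uniform $F$, both $X=(1,\frac12,\frac12,0)$ and $X'=(\frac12,0,1,\frac12)$ are optimal. A small change in $F$ can favor either one.

To keep both options open, an algorithm must stay below $X\wedge X'=(\frac12,0,\frac12,0)$, which earns half the optimal welfare. The loss can be recovered by playing $X\vee X'=(1,\frac12,1,\frac12)$ for equally long at the end of the horizon. This policy exceeds the per-period budget, but $X\wedge X'+X\vee X'=X+X'$.

## 3 An Online Algorithm That Is Fair in Hindsight

The algorithm has two parts. The first builds an increasing sequence of policies, and the second applies it to the batches. Proofs omitted from this section are in Appendix A.

**Definition.** A *plan* is a sequence $Y^1\preceq\dots\preceq Y^n$ of fair policies in which $Y^i$ is determined by $u_1,\dots,u_i$.

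**Lemma 1 (Sorting).** *Let $X^1,\dots,X^n$ be fair policies. For each type $u$, let $Y^1_u,\dots,Y^n_u$ be the lotteries $X^1_u,\dots,X^n_u$ in nondecreasing order of value. Then every $Y^i$ is fair, $Y^1\preceq\dots\preceq Y^n$, and $\sum_iY^i=\sum_iX^i$.*

After $i$ observations, the plausibly optimal policies are

$$\mathcal Q_i=\{X\in\mathcal X_\gamma:\ W_{\hat F_i}(X)\ge OPT(\hat F_i)-3\varepsilon_i,\ \ C_{\hat F_i}(X)\le(1+\varepsilon_i)\rho\}.$$

Algorithm 1 keeps a queue of lotteries for each type. To *deposit* a policy $X$ means to insert $X_u$ into the queue of $u$, for every $u\in U$.

> **Algorithm 1: Online sorting.**
> *Input:* an integer $\ell$ with $1\le\ell\le n/K$.
>
> Start with empty queues and $\mathcal P_0=\mathcal X_\gamma$. For $i=1,\dots,n$:
>
> 1. If $i\le\ell$, set $\mathcal P_i=\mathcal P_{i-1}\cap\mathcal Q_i$, or $\mathcal P_i=\mathcal P_{i-1}$ if this intersection is empty. For each $u\in U$, deposit a policy $X^{i,u}\in\arg\min_{X\in\mathcal P_i}a_u(X)$.
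> 2. If $i=\ell$, also deposit $n-K\ell$ copies of one policy $\bar X\in\mathcal P_\ell$.
> 3. Remove a lottery of least value from each queue. These lotteries form $Y^i$.

**Lemma 2.** *Algorithm 1 outputs a plan. This plan is the result of sorting the $n$ deposited policies as in Lemma 1.*

> **Algorithm 2: Executing a plan.**
> *Input:* a plan $(Y^i)$ and a number $\varepsilon\ge\varepsilon_n$.
>
> Let $\theta=5\varepsilon+\kappa S/n$. If $\theta\ge1$, leave everyone unassigned. Otherwise, for $t=1,\dots,T$:
>
> 1. If some resource has fewer than $S\overline b$ units left, halt and leave all remaining agents unassigned.
> 2. Set $Z^t=\frac{1-\theta}{S}\sum_{i:\,t(i)=t-1}Y^i$. In particular, $Z^1=0$.
> 3. Give each agent $i$ of batch $t$ the lottery $Z^t_{u_i}$, and draw the assignments independently.

The two algorithms together solve $O(n)$ linear programs of polynomial size.

## 4 Bounding the Price of Learning

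**Theorem 1.** *For every instance there is a polynomial-time admissible algorithm $A$ such that, for every $F$,*

$$Regret(A\mid F)=O\Big(\kappa\min\big\{\lambda\sqrt{Kn},\ (\lambda n)^{2/3}\big\}+\kappa S\Big).$$

*The implied constant is absolute.*

We use two lemmas, proved in Appendix B. Let $\mathcal E$ be the event that $\|\hat F_i-F\|_1\le\lambda/\sqrt i$ for all $i\le n$.

**Lemma 3.** *We have $\Pr(\mathcal E)\ge1-1/(2n)$. On $\mathcal E$, the following hold for every $i$:*

1. *$|OPT(\hat F_i)-OPT(F)|\le2\varepsilon_i$.*
2. *$\mathcal Q_i$ contains every optimal policy for $F$.*
3. *Every $X\in\mathcal Q_i$ has $W_F(X)\ge OPT(F)-6\varepsilon_i$ and $C_F(X)\le(1+2\varepsilon_i)\rho$.*

Call a plan *$\varepsilon$-accurate* if, for every $F$, on $\mathcal E$ it satisfies

$$\sum_iW_F(Y^i)\ge n\,(OPT(F)-12\varepsilon),\qquad \sum_iC_F(Y^i)\le(1+4\varepsilon)\,n\rho.$$

**Lemma 4.** *Given an $\varepsilon$-accurate plan with $\varepsilon\ge\varepsilon_n$, Algorithm 2 halts in Step 1 with probability at most $1/n$. It is admissible and has regret at most $17n\varepsilon+2\kappa S+2$.*

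*Proof of Theorem 1.* We attain each term of the minimum separately. If a term is at least $n$, leaving everyone unassigned attains it.

For the first term we may therefore assume $n\ge K$. Run Algorithm 1 with any valid $\ell$. On $\mathcal E$, Lemma 3 shows that no intersection is empty, so $\mathcal P_i\subseteq\mathcal Q_i$. A policy deposited at step $i$ thus satisfies part 3 of Lemma 3 with error $\varepsilon_i$. The errors of all deposits sum to

$$K\sum_{i\le\ell}\varepsilon_i+(n-K\ell)\varepsilon_\ell\le2K\ell\varepsilon_\ell+(n-K\ell)\varepsilon_\ell\le2n\varepsilon_\ell .$$

By Lemma 2, $\sum_iY^i$ is the sum of the deposits. Since $W_F$ and $C_F$ are linear, the plan is $\varepsilon_\ell$-accurate. Lemma 4 gives

$$Regret(A\mid F)\le17\kappa\lambda n/\sqrt\ell+2\kappa S+2.\tag{2}$$

Taking $\ell=\lfloor n/K\rfloor\ge n/(2K)$ gives the first term.

For the second term, let $\ell=\lceil(\lambda n)^{2/3}\rceil\le n$. Set $Y^i=0$ for $i<\ell$. For $i\ge\ell$, let $Y^i$ be one fixed optimal policy for $\hat F_\ell$. This policy lies in $\mathcal Q_\ell$, so the plan is $(\varepsilon_\ell+\ell/n)$-accurate. Lemma 4 bounds the regret by $O(\kappa(\lambda n)^{2/3}+\kappa S)$. ∎

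## 5 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c,K_0>0$ with the following property. Let $\gamma>0$, $K\ge K_0$, $S\ge1$ and $T\ge64K$. There is an instance with one facility, at most $K$ types, at most $2\log_2K$ resources and $\kappa\le32$, on which every admissible algorithm $A$ satisfies*

$$\sup_F Regret(A\mid F)\ge\frac{c\,\min\{K\sqrt n,\ K^{1/3}n^{2/3}\}}{\log^4K}-SK .$$

Proofs omitted from this section are in Appendix C. With one facility, $w_u$, $X_u$ and $x_i$ are scalars, and we regard $b_u$ as a vector in $\mathbb N^N$. The first lemma splits the regret among the types. Its second part limits what an algorithm gains from having to be fair only to agents who actually arrive.

**Lemma 5.** *Let $\mu\in\mathbb R_+^N$, and define the margins $m_u=w_u-\mu^\top b_u$. Let $X^*$ be a fair policy with $C_F(X^*)\le\rho$ and $\mu^\top C_F(X^*)=\mu^\top\rho$. Every admissible algorithm satisfies*

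$$Regret(A\mid F)\ge\sum_uG_u,\qquad G_u:=\mathbb E\sum_{i:\,u_i=u}m_u(X^*_u-x_i).$$

*Suppose further that $H,L$ are types of weight $1$ at distance $\gamma/2$, with $m_H=-m_L\in[\frac12,1]$ and $X^*_H=X^*_L+\frac12=\frac14(3+\operatorname{sgn}(f_H-f_L))$. Let $h_t=\max(\{\frac12\}\cup\{x_i:u_i=H,\ t(i)\le t\})$. Then*

$$G_H+G_L\ge-S+\frac S2\,|f_H-f_L|\sum_{t=0}^{T-1}\mathbb E|X^*_H-h_t|.\tag{3}$$

**Parameters.** Let $M=2^r$ be the largest power of two not exceeding $\min\{K/4,(n/K)^{1/3}\}$. Let $k$ be the smallest multiple of $4$ with $2^k\ge50K$. Put

$$g=\Big\lfloor\frac K{4r}\Big\rfloor,\qquad P=rg,\qquad n_0=S\Big\lfloor\frac TM\Big\rfloor,\qquad \tau=\sqrt{P/n_0},\qquad \Delta=\frac{\tau}{64k^3}.$$

For large $K_0$ we have $2\le r\le k=O(\log K)$ and

$$\frac K8\le P\le\frac K4,\qquad \frac n{2M}\le n_0\le\frac nM,\qquad \frac{KM}{8n}\le\tau^2\le\frac{KM}{2n}\le\frac1{M^2}.\tag{4}$$

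**Hidden signs.** Split $[P]$ into $r$ blocks of size $g$, and let $j(p)$ be the block containing $p$. Draw $z\in\{\pm1\}^r$ uniformly. Independently for each $p$, draw $\sigma_p\in\{\pm1\}^k$ uniformly subject to $\prod_q\sigma_{pq}=z_{j(p)}$. Set $\xi_p=\frac1k\sum_q\sigma_{pq}$. Let $\beta_0$ be the expected absolute value of the average of $k$ independent uniform signs.

**Lemma 6.** *Given $z$, the variable $\xi_p$ is symmetric about $0$, and $\mathbb E|\xi_p|=\beta_0-z_{j(p)}\beta$ for a number $\beta\in[k^{-2},k^{-1}]$ that depends only on $k$.*

**The instance.** The resources are the pairs $(j,s)\in[r]\times\{+,-\}$. Write $e_{j,s}$ for the unit vectors and $\mathbf 1$ for their sum. The table lists the types and the distribution $F_\sigma$.

| Type | Weight | Consumption | Probability |
|---|---|---|---|
| $H_p$, $p\in[P]$ | $1$ | $\mathbf 1-e_{j(p),+}$ | $(1+\tau\xi_p)/(8P)$ |
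| $L_p$, $p\in[P]$ | $1$ | $3\cdot\mathbf 1+e_{j(p),+}$ | $(1-\tau\xi_p)/(8P)$ |
| filler $j\in[r]$ | $1/r$ | $2e_{j,+}+2e_{j,-}$ | $1/(2r)$ |
| probe $y\in\{\pm1\}^r$ | $1-1/(2r)$ | $2\sum_je_{j,y_j}$ | $\Delta$ |
| idle | $1$ | $0$ | $1/4-M\Delta$ |

There are $2P+r+M+1\le K$ types. Set $d(H_p,L_p)=\gamma/2$, and let all other distances between distinct types be $\max\{1,\gamma\}$. With $\bar\Phi=(3-\tau\beta_0)/16$ and $\bar D=(1+\tau\beta_0)/(16r)$, the per-agent capacities are

$$\rho_{j,-}=\bar\Phi+M\Delta+\frac1{2r},\qquad \rho_{j,+}=\rho_{j,-}-\bar D.$$

Thus $\overline b=4$ and $\underline\rho\ge1/8$. Only the probabilities depend on $\sigma$.

The next two lemmas show that $z$ determines the scarce resources, and that $n_0$ arrivals reveal little about $z$.

**Lemma 7.** *Call $\sigma$ good if the fillers can be given lotteries so that the policy with*

$$X^*_{H_p}=X^*_{L_p}+\tfrac12=\tfrac14(3+\operatorname{sgn}\xi_p),\qquad X^*_y=\mathbb 1[y\ne z],\qquad X^*_{\rm idle}=1$$

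*satisfies $C_{F_\sigma}(X^*)\le\rho$, with equality on each resource $(j,z_j)$. Then $\sigma$ is good with probability at least $1-45k^5/g$.*

**Lemma 8.** *The joint law of $(z,u_1,\dots,u_{n_0})$ is within total variation distance $1/10$ of a law under which $z$ is uniform and independent of $(u_1,\dots,u_{n_0})$.*

*Proof of Theorem 2.* Fix a good $\sigma$. The policy $X^*$ of Lemma 7 is fair. Set $\mu_{j,z_j}=1/(2r)$ and $\mu_{j,-z_j}=0$. The margins are:

- $m_{H_p}=-m_{L_p}=\frac12+\mu_{j(p),+}$;
- $0$ for each filler, and $1$ for the idle type;
- $(|\{j:y_j\ne z_j\}|-\frac12)/r$ for probe $y$.

Probe $z$ has margin $-1/(2r)$, and every other probe has margin at least $1/(2r)$. Lemma 5 therefore gives

$$Regret(A\mid F_\sigma)\ge\mathbb E[\Lambda\mid\sigma]-SP,\qquad \Lambda:=\frac1{2r}\sum_{i:\,u_i\text{ is a probe}}\big|\mathbb 1[u_i\ne z]-x_i\big|.\tag{5}$$

Now let $\sigma$ be random. Let $\Gamma$ be the set of probes $y$ for which some agent $i\le n_0$ of type $y$ receives $x_i>1/2$. Consider five events.

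1. $|\Gamma|\ge M/2$ and $z\notin\Gamma$. Since $n_0$ is a multiple of $S$, the set $\Gamma$ depends only on the first $n_0$ types and on the algorithm's randomness. By Lemma 8, this event has probability at most $1/2+1/10$.
2. $\sigma$ is not good. This has probability at most $45k^5/g$.
3. More than $M/4$ probes occur fewer than $n_0\Delta/2$ times among the first $n_0$ agents. By the Chebyshev and Markov inequalities, this has probability at most $16/(n_0\Delta)$.
4. Probe $z$ occurs fewer than $n\Delta/4$ times after agent $n_0$. By Chebyshev's inequality, this has probability at most $4/(n_0\Delta)$.
5. Condition (1) fails. This has probability at most $1/n$.

We have $n_0\Delta=\sqrt{Pn_0}/(64k^3)\ge P/(64k^3)$. For large $K_0$, the last four probabilities therefore sum to at most $1/10$. With probability at least $3/10$ none of the five events occurs, and then one of two cases holds.

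**Case 1:** $z\in\Gamma$. By (1), every agent of type $z$ after agent $n_0$ receives more than $1/2$. Hence $\Lambda\ge n\Delta/(16r)$.

**Case 2:** $|\Gamma|<M/2$. More than $M/4$ probes lie outside $\Gamma$ and occur at least $n_0\Delta/2$ times among the first $n_0$ agents. Since $M/4$ is an integer, at least $M/4$ of them differ from $z$. Hence $\Lambda\ge Mn_0\Delta/(32r)\ge n\Delta/(64r)$.

It follows that some good $\sigma$ has

$$\mathbb E[\Lambda\mid\sigma]\ge\frac3{10}\cdot\frac{n\Delta}{64r}=\Omega\Big(\frac{\sqrt{KMn}}{k^4}\Big),$$

where we used (4). Substituting $M\ge\frac12\min\{K/4,(n/K)^{1/3}\}$ and applying (5) completes the proof. ∎

**Corollary 1.** *Fix $S$ and $\gamma$. For $K\ge K_0$ and large $n$, the minimax regret of admissible algorithms over instances with at most $K$ types, $N\le n$ and $\kappa\le32$ is $\min\{K\sqrt n,K^{1/3}n^{2/3},n\}$, up to factors polylogarithmic in $n$.*

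*Proof.* The upper bound follows from Theorem 1 and the trivial bound $n$. For the lower bound, apply Theorem 2 with $K'=\min\{K,\lfloor n/\log^9n\rfloor\}$. Its main term is at least $c\sqrt{K'n}/\log^4n$, which exceeds $2SK'$ for large $n$. If $K'<K$, the main term is $\Omega(n/\log^7n)$. ∎

## 6 Two-Sided Fairness

Fairness in hindsight allows a later agent to do better than an identical earlier one. This can be confined to comparisons that involve the two ends of the horizon. Call batch $t$ *central* if $\alpha T+2\le t\le(1-\alpha)T$. An admissible algorithm is *$\alpha$-stable* if, for every $F$, with probability at least $1-1/n$ it satisfies both (1) and

$$\gamma|a_i-a_j|\le d(u_i,u_j)\qquad\text{for all agents } i,j \text{ in central batches.}$$

**Theorem 3.** *Let $20/T\le\alpha\le1/8$. Every instance has a polynomial-time $\alpha$-stable algorithm with regret $O(\kappa\lambda\sqrt{Kn/\alpha}+\kappa S)$. Conversely, for every $\gamma$ there is an instance with three types, one facility and one resource on which every $\alpha$-stable algorithm has regret at least $\sqrt{n/\alpha}/960-S$ for some $F$.*

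Taking $\alpha=20/T$ with $S$ fixed shows that two-sided fairness over the entire horizon forces linear regret.

*Proof.* For the upper bound we may assume $\alpha n\ge K$, since otherwise the bound exceeds $n$. Run Algorithms 1 and 2 with $\ell=\lfloor\alpha n/K\rfloor$ and $\varepsilon=\varepsilon_\ell$. The regret bound follows from (2).

At most $K\ell\le\alpha n$ deposits differ from $\bar X$. After sorting, $a_u(Y^i)=a_u(\bar X)$ for all $u$ and all $\alpha n<i\le(1-\alpha)n$. Unless the algorithm halts, every agent of type $u$ in a central batch therefore has value $(1-\theta)^+a_u(\bar X)$. Since $\bar X$ is fair, the algorithm is $\alpha$-stable.

For the lower bound, take types $H$, $L$ and a filler, all of weight $1$, consuming $1$, $3$ and $2$ units. Let $\rho=7/8$ and $d(H,L)=\gamma/2$, and let the other two distances be $\gamma$. Put $\tau=1/(10\sqrt{\alpha n})$. For $s=\pm1$, let $F_s$ give the three types probabilities $(1+s\tau)/4$, $(1-s\tau)/4$ and $1/2$.

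Set $X_H^*=X_L^*+\frac12=(3+s)/4$. These two types consume at most $5/8$ per agent, so the filler's lottery can be chosen to use the remaining capacity exactly. Lemma 5 with $\mu=1/2$ gives

$$Regret(A\mid F_s)\ge-S+\frac{S\tau}4\sum_{t=0}^{T-1}\mathbb E|X^*_H-h_t|.$$

Let $t_0=\lfloor2\alpha T\rfloor$. The Kullback–Leibler divergence between the two laws of the first $t_0$ batches is at most $2\alpha n\cdot2\tau^2=1/25$. By Pinsker's inequality their total variation distance is below $1/5$. Hence, for one value of $s$, we have $|X_H^*-h_{t_0}|\ge1/4$ with probability at least $2/5$.

There are at least $17$ central batches up to $t_0$, and $f_H\ge1/5$. With probability at least $1-(4/5)^{17}-1/n\ge19/20$, one of them contains an agent of type $H$ and the two-sided condition holds. All central agents of type $H$ then receive the same value, so $h_t=h_{t_0}$ for $t_0\le t\le(1-\alpha)T$. This range contains at least $T/2$ indices. Both events occur together with probability at least $1/3$, and therefore

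$$Regret(A\mid F_s)\ge-S+\frac{S\tau}4\cdot\frac T2\cdot\frac14\cdot\frac13=\frac{\sqrt{n/\alpha}}{960}-S.\qquad∎$$

## A Proofs Omitted from Section 3

*Proof of Lemma 1.* Only fairness needs an argument. Fix $i$, $u$ and $u'$. At least $i$ indices $q$ satisfy $a_{u'}(X^q)\le a_{u'}(Y^i)$. For each of them, fairness of $X^q$ gives

$$a_u(X^q)\le a_{u'}(Y^i)+d(u,u')/\gamma.$$

The $i$-th smallest value of type $u$, which is $a_u(Y^i)$, therefore obeys the same bound. ∎

*Proof of Lemma 2.* By the $i$-th removal there have been $Ki$ deposits if $i<\ell$, and $n$ deposits otherwise. So no queue is empty when it is needed, and all queues are empty at the end.

Fix $u$. The lottery removed at step $i$ has value no larger than any lottery left in the queue. If $i\ge\ell$, nothing is deposited later. If $i<\ell$, the lottery $X^{i,u}_u$ is in the queue just before the removal, so

$$a_u(Y^i)\le\min_{X\in\mathcal P_i}a_u(X).$$

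Every later deposit lies in $\mathcal P_i$, and hence gives $u$ a value of at least $a_u(Y^i)$. Lotteries therefore leave each queue in nondecreasing order of value, and Lemma 1 applies. Finally, step $i$ uses only $u_1,\dots,u_i$. ∎

## B Proofs Omitted from Section 4

*Proof of Lemma 3.* We have $\mathbb E\|\hat F_i-F\|_1\le\sum_u\sqrt{f_u/i}\le\sqrt{K/i}$. Changing one observation changes this norm by at most $2/i$. By McDiarmid's inequality, the norm exceeds its mean by $s$ with probability at most $e^{-is^2/2}$. Taking $s=\sqrt{2\ln(2Nn^2)/i}$ and summing over $i$ bounds $\Pr(\mathcal E^c)$.

On $\mathcal E$, every policy satisfies

$$|W_{\hat F_i}(X)-W_F(X)|\le\varepsilon_i,\qquad |C_{\hat F_i}(X)-C_F(X)|\le\varepsilon_i\rho\quad\text{componentwise}.\tag{6}$$

If a fair policy $X$ is feasible for one of the two distributions, then $X/(1+\varepsilon_i)$ is fair and feasible for the other. The scaling loses at most $\varepsilon_i$ in welfare, and so does the change of distribution. This proves part 1. Parts 2 and 3 follow by substituting part 1 and (6) into the definition of $\mathcal Q_i$. ∎

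*Proof of Lemma 4.* If $\theta\ge1$, the regret is at most $n\le\theta n$, and all claims hold. Assume $\theta<1$.

The halting rule enforces the resource constraint. Each $Z^t$ is fair because $\mathcal X_\gamma$ is convex and contains $0$, so within-batch fairness always holds. Moreover $Z^1\preceq\dots\preceq Z^T$. If the algorithm does not halt and $t(i)\le t(j)$, then

$$a_i\le a_{u_i}(Z^{t(j)})\le a_j+d(u_i,u_j)/\gamma,$$

which is (1).

Now consider the process without the halting rule, and reveal the types and assignments one agent at a time. The policy $Z^t$ is determined by earlier batches. The consumption of agent $i$ therefore has conditional mean $C_F(Z^{t(i)})$, and its coordinates lie in $[0,\overline b]$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/(2n)$ the total consumption of every resource exceeds the sum of its conditional means by at most

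$$\overline b\sqrt{n\ln(2Nn)/2}\le\overline b\lambda\sqrt n\le n\varepsilon\underline\rho .$$

On the intersection of this event with $\mathcal E$, the total consumption is at most

$$\big((1-\theta)(1+4\varepsilon)+\varepsilon\big)n\rho\le n\rho-\kappa S\rho.$$

At least $S\overline b$ units of each resource remain, so the halting rule is never triggered. The algorithm thus halts with probability at most $1/n$, and it is admissible.

Without halting, the expected welfare is

$$(1-\theta)\,\mathbb E\sum_{i\le n-S}W_F(Y^i)\ge n\,OPT(F)-12n\varepsilon-n\Pr(\mathcal E^c)-S-\theta n.$$

Halting lowers this by at most $1$. Substituting $\theta n=5n\varepsilon+\kappa S$ gives the bound. ∎

## C Proofs Omitted from Section 5

*Proof of Lemma 5.* The assumptions on $X^*$ give

$$OPT(F)\ge W_F(X^*)=\mu^\top\rho+\sum_uf_um_uX_u^*.$$

The resource constraint implies $\mathbb E\sum_ib_{u_i}x_i\le n\rho$, so

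$$\mathbb E\sum_ia_i\le n\mu^\top\rho+\mathbb E\sum_im_{u_i}x_i.$$

Subtracting this from $n$ times the previous inequality proves the first claim.

For the second claim, an agent of type $H$ in batch $t$ has $x_i\le h_{t-1}+(h_t-h_{t-1})$. Summed over all such agents, the increments contribute at most $S/2$. An agent of type $L$ in batch $t$ has $x_i\ge h_{t-1}-\frac12$ if (1) holds. If (1) fails, this inequality is violated by at most $1/2$ per agent, which contributes at most $1/2$ in total expectation. Since $h_{t-1}$ is independent of the types in batch $t$,

$$\mathbb E\Big[\sum_{u_i=H}x_i-\sum_{u_i=L}x_i\Big]\le S+S\sum_{t=0}^{T-1}\mathbb E\big[f_Hh_t-f_L(h_t-\tfrac12)\big].$$

Consequently

$$G_H+G_L\ge m_H\Big(-S+S\sum_{t=0}^{T-1}\mathbb E\big[(f_H-f_L)(X_H^*-h_t)\big]\Big).$$

Because $h_t\in[\frac12,1]$, each product equals $|f_H-f_L|\,|X_H^*-h_t|$. Using $m_H\in[\frac12,1]$ gives (3). ∎

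*Proof of Lemma 6.* Since $k$ is even, negating all signs preserves their product. This gives the symmetry.

Relative to independent uniform signs $s_1,\dots,s_k$, the law of $\sigma_p$ has density $1+z_{j(p)}\prod_qs_q$. The formula therefore holds with

$$\beta=-\frac1k\,\mathbb E\Big[\Big|\sum_qs_q\Big|\prod_qs_q\Big].$$

Let $R=s_1+\dots+s_{k-2}$, which is even. The average of $|R+s_{k-1}+s_k|\,s_{k-1}s_k$ over the last two signs is

$$\tfrac14\big(|R+2|-2|R|+|R-2|\big)=\mathbb 1[R=0].$$

When $R=0$, the first $k-2$ signs have product $(-1)^{k/2-1}=-1$. Hence $\beta=\Pr(R=0)/k$. Zero is the most likely of the $k-1$ values of $R$, so $k^{-2}\le\beta\le k^{-1}$. ∎

*Proof of Lemma 7.* Condition on $z$. Under $X^*$, the types $H_p,L_p$ together consume $\Phi$ units of resource $(j,-)$ and $\Phi-D_j$ units of resource $(j,+)$ per agent, where

$$\Phi=\sum_p\big(f_{H_p}X^*_{H_p}+3f_{L_p}X^*_{L_p}\big)=\frac1{8P}\sum_p\Big(\frac32+\operatorname{sgn}\xi_p-\frac\tau2|\xi_p|\Big),$$

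$$D_j=\sum_{p:\,j(p)=j}\big(f_{H_p}X^*_{H_p}-f_{L_p}X^*_{L_p}\big)=\frac1{8P}\sum_{p:\,j(p)=j}\Big(\frac12+\tau\xi_p+\frac\tau2|\xi_p|\Big).$$

By Lemma 6 and independence,

$$|\mathbb E\Phi-\bar\Phi|\le\frac{\beta}{16}\le\frac1{16r},\qquad \operatorname{Var}\Phi\le\frac9{256P},$$

$$\mathbb ED_j-\bar D=-\frac{z_j\tau\beta}{16r},\qquad \operatorname{Var}D_j\le\frac{9\tau^2}{256r^2g}.$$

Chebyshev's inequality shows that, except with probability $9r/g+36r/(g\beta^2)\le45k^5/g$,

$$|\Phi-\bar\Phi|\le\frac1{8r}\qquad\text{and}\qquad\frac{\tau\beta}{32r}\le-z_j(D_j-\bar D)\le\frac{3\tau\beta}{32r}\quad\text{for all }j.\tag{7}$$

The probes consume $M\Delta-2\Delta\,\mathbb 1[s=z_j]$ units of resource $(j,s)$ per agent. The capacity left for the fillers is thus

$$R_{j,s}=\frac1{2r}+\bar\Phi-\Phi+\mathbb 1[s=+]\,(D_j-\bar D)+2\Delta\,\mathbb 1[s=z_j].$$

Since $\beta\ge k^{-2}$ and $r\le k$, we have $2\Delta\le\tau\beta/(32r)$. Under (7), it follows that $|R_{j,s}-\frac1{2r}|\le\frac1{4r}$ and

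$$R_{j,-z_j}-R_{j,z_j}=-z_j(D_j-\bar D)-2\Delta\ge0.$$

Give filler $j$ the lottery $rR_{j,z_j}\in[\frac14,\frac34]$. It then consumes $R_{j,z_j}$ units per agent of each of its two resources. This exhausts $(j,z_j)$ and respects the capacity of $(j,-z_j)$. ∎

*Proof of Lemma 8.* Let $\mathbb P$ be the law of the construction. Let $\mathbb P_0$ be the law in which the $\sigma_{pq}$ are independent uniform signs, independent of $z$, and arrivals are again drawn from $F_\sigma$. Under $\mathbb P_0$, the vector $z$ is independent of the arrivals.

Generate each arrival in two stages. First draw a *label*. It is either a filler, probe or idle type, with its probability from the table, or a pair $(p,q)\in[P]\times[k]$, each with probability $1/(4Pk)$. For a label $(p,q)$, draw a sign with mean $\tau\sigma_{pq}$. The type is $H_p$ if the sign is positive and $L_p$ otherwise. This produces $F_\sigma$. It suffices to compare the two laws when the labels are also observed.

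The vector $z$ and the labels have the same joint law under $\mathbb P$ and $\mathbb P_0$. Condition on them. Let $c_{pq}$ be the number of occurrences of label $(p,q)$, and let $Z_{pq}$ be the sum of the corresponding signs. Under $\mathbb P_0$, the $\sigma_{pq}$ remain independent given the observations, with posterior means

$$\hat\sigma_{pq}=\tanh(Z_{pq}\operatorname{artanh}\tau).$$

These posterior means are themselves independent and have mean zero. Since $\tanh$ is subadditive on $\mathbb R_+$, we have $|\hat\sigma_{pq}|\le\tau|Z_{pq}|$. Hence

$$\mathbb E_0\,\hat\sigma_{pq}^2\le\min\{1,\ c_{pq}\tau^2+c_{pq}^2\tau^4\}\le2c_{pq}\tau^2 .$$

The density of $\sigma$ under $\mathbb P$ relative to $\mathbb P_0$ is $\prod_p(1+z_{j(p)}\prod_q\sigma_{pq})$. The likelihood ratio of the observations is its posterior expectation,

$$\mathcal L=\prod_p\Big(1+z_{j(p)}\prod_q\hat\sigma_{pq}\Big).$$

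By Jensen's inequality, the conditional Kullback–Leibler divergence is at most

$$\ln\mathbb E_0\mathcal L^2=\sum_p\ln\Big(1+\prod_q\mathbb E_0\,\hat\sigma_{pq}^2\Big)\le\sum_p\prod_q2c_{pq}\tau^2 .$$

The counts are multinomial, so $\mathbb E\prod_qc_{pq}\le(n_0/(4Pk))^k$. Averaging over the labels and using $n_0\tau^2=P$, the divergence is at most $P(2k)^{-k}\le1/50$. Pinsker's inequality bounds the total variation distance by $1/10$. ∎
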